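# A Short Regret Analysis of the G-MCP-Bandit Algorithm under Generalized Linear Model with High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Wang, Wei, and Yao (arXiv:1812.02962). That theorem bounds the cumulative regret of the G-MCP-Bandit algorithm by $O(Ks^2(s+\log d)\log T)$ for $K$ arms, $T$ users, and $d$ covariates, of which at most $s$ matter for each arm. We keep the algorithm, the assumptions, and the range of the concavity parameter. The proof uses neither the oracle estimator nor support recovery. One weighted Lasso inequality handles both estimation steps and both sample sets. It bounds the estimation error by the score on the significant covariates, and the margin condition turns the second moment of that score into regret. The only outside results needed are the symmetrization and contraction inequalities. All constants are explicit, and the coefficient of $\log T$ is $O(Ks^2\log d)$.

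## 1. Introduction

A physician choosing a dose, or a search engine choosing an advertisement, often sees many covariates per user and learns only the outcome of the decision taken. When few covariates matter, sparse estimation can keep the cost of learning small. The G-MCP-Bandit algorithm of Wang, Wei, and Yao (2018b), hereafter WWY, follows this idea under a generalized linear model. It explores with decaying probability and fits each arm by a two-step weighted Lasso, with weights taken from the minimax concave penalty (MCP). WWY's main theorem states that its regret is logarithmic in both $T$ and $d$.

Their proof consists of six propositions and twelve lemmas. Its central task is to show that the two-step estimator equals the oracle estimator, which is the maximum likelihood estimator on the true support. This takes a matrix Chernoff bound, a third-order expansion, and control of an inverse Hessian. The Hanson–Wright inequality then gives the accuracy of the oracle estimator.

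In this paper, we show that the regret bound needs none of these steps. Three observations replace them.

1. The error of a weighted Lasso is controlled by its weights and its score *on the true support*. The first step makes those weights zero, so only the score remains.
2. Convexity lets us check curvature at one radius at a time and on a subsample. We use a subsample defined without reference to the algorithm's estimates, so its terms are independent.
3. Under the margin condition, the second moment of the score suffices to bound the regret. The score is a martingale, so this moment is immediate.

The resulting proof applies one estimation proposition twice and then sums the regret.

## 2. Literature Review

The first related stream concerns bandits with covariates. Goldenshluger and Zeevi (2013) screen arms with a forced-sample estimator and choose among the survivors with an all-sample estimator. Bastani and Bayati (2020) carry this design to high dimensions with the Lasso. Our screening argument, our use of correctly screened rounds as a source of curvature, and our three-part division of the regret come from these papers.

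Wang et al. (2018a) introduce MCP in the linear case, and WWY extend it to generalized linear models. The journal version (Wang et al. 2025) also establishes agreement with the oracle estimator, and it reports refined bounds. Our detailed comparison is with the 2018 text, and we claim no priority for the improved dependence on $s$. For linear rewards, Ariu et al. (2022) and Liu and Song (2025) obtain sharper rates with other algorithms and different assumptions. The latter also work with mean-squared error.

The second stream concerns penalized estimation. MCP is due to C.-H. Zhang (2010), and the two-step procedure is a local linear approximation in the sense of Zou and Li (2008). Fan et al. (2014) analyze such procedures through exact oracle recovery. Direct error bounds appear in T. Zhang (2010), Huang and Zhang (2012), and Fan et al. (2018). In particular, our inequality (EC.3) is a form of Lemma 1(ii) of Huang and Zhang (2012), and we rederive it. Shrinking the error by convexity and then applying contraction follows van de Geer (2008). Our contribution is to combine these devices so that they apply directly to the adaptive samples of G-MCP-Bandit and give the $\log T$ rate.

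## 3. Model Settings

Let $\mathcal K=\{1,\dots,K\}$, with $K,d\ge2$ and $1\le s\le d$. User $t$ has covariates $x_t\in\mathbb R^d$ and potential rewards $R_{k,t}$, $k\in\mathcal K$. Users are iid. Given $x_t$, the reward $R_{k,t}$ has density $g(\cdot\,|\,x_t^\top\beta_k)$ with respect to a fixed measure. The unknown vector $\beta_k$ has support $S_k$.

Put $f=-\log g$, and let primes denote derivatives in the second argument. Let $\mu(y)$ be the mean of $g(\cdot\,|\,y)$, and put $\mu_k(x)=\mu(x^\top\beta_k)$. The decision-maker sees $x_t$, chooses an arm $\pi_t$, and observes only that arm's reward. The expected cumulative regret is
$$R^C(T)=\sum_{t=1}^T\mathbb E\Big[\max_k\mu_k(x_t)-\mu_{\pi_t}(x_t)\Big].$$

We use WWY's five assumptions, in which all constants are positive.

**A.1** (Parameter set). We have $\|x_t\|_\infty\le x_{\max}$, $|R_{k,t}|\le R_{\max}$, $|S_k|\le s$, and $|\beta_{k,j}|\ge\beta_{\min}$ for $j\in S_k$. The feasible set $\mathcal B=\{\xi:\|\xi\|_1\le b\}$ contains every $\beta_k$.

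**A.2** (Margin condition). For $i\ne j$ and $\gamma>0$, $\ \mathbb P(0<|\mu_i(x)-\mu_j(x)|\le\gamma)\le CR_{\max}\gamma$.

**A.3** (Arm optimality). The arms split into $\mathcal K_o$ and $\mathcal K_s$. If $k\in\mathcal K_s$, then $\mu_k(x)+h<\max_{j\ne k}\mu_j(x)$ for all $x$. If $k\in\mathcal K_o$, then $U_k=\{x:\mu_k(x)>\max_{j\ne k}\mu_j(x)+h\}$ has probability at least $p^*$.

**A.4** (Restricted eigenvalue condition). For $k\in\mathcal K$, $\xi\in\mathcal B$, and $\|u_{S_k^c}\|_1\le3\|u_{S_k}\|_1$,
$$\mathbb E\big[f''(R_k\,|\,x^\top\xi)(x^\top u)^2\ \big|\ x\in U_k\big]\ge\frac\kappa s\|u_{S_k}\|_1^2 .$$

**A.5** (Density function). The function $f$ is smooth in its second argument, with $|f'|\le\sigma$ and $0\le f''\le\sigma_2$. (WWY also bound $f'''$, which we do not need.)

WWY impose A.4 on every arm and use $\mathbb P(x\in U_k)\ge p^*$ for every arm, although A.3 defines $U_k$ only for $k\in\mathcal K_o$. Accordingly, for $k\in\mathcal K_s$ we read $U_k$ as any set of probability at least $p^*$ on which A.4 holds. The whole space is allowed.

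## 4. G-MCP-Bandit Algorithm

### 4.1. 2-Step Weighted Lasso Procedure

Given $n$ observations $(x_\tau,R_\tau)$ of one arm and weights $w_j\ge0$, a weighted Lasso estimator is a minimizer over $\xi\in\mathcal B$ of
$$\frac1n\sum_\tau f(R_\tau\,|\,x_\tau^\top\xi)+\sum_{j=1}^dw_j|\xi_j|. \tag{1}$$
The 2sWL procedure has parameters $a$ and $\lambda$. It first solves (1) with all $w_j=\lambda$, obtaining $\tilde\beta$. It then solves (1) with $w_j=(\lambda-|\tilde\beta_j|/a)_+$ and returns the result $\hat\beta$. It returns $0$ when $n=0$. Ties, here and below, are broken by any fixed measurable rule.

### 4.2. $\epsilon$-decay Random Sampling Method

Draw labels $D_t\in\{0\}\cup\mathcal K$, independently of one another and of the users, with
$$\mathbb P(D_t=k)=\min\{1,t_0/t\}/K\qquad(k\in\mathcal K).$$
Round $t$ is a random sample for arm $k$ when $D_t=k$. Let $\mathcal F_t$ be generated by the first $t$ users and labels.

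### 4.3. The Algorithm and Its Regret Bound

Put $\ell_t=\log(t+1)+\log d$, and
$$\lambda_1(t)=C_5\sqrt{\ell_t/\log(t+1)},\qquad\lambda_2(t)=C_4\sqrt{\ell_t/(t+1)}.$$
All estimators start at $0$. Round $t$ proceeds as follows.

1. If $D_t\ne0$, play arm $D_t$.
2. Otherwise, let $\Pi_t$ contain the arms whose value $\mu(x_t^\top\beta_k^{random}(t-1))$ is within $h/2$ of the largest. Play an arm maximizing $\mu(x_t^\top\beta_k^{whole}(t-1))$ over $k\in\Pi_t$.
3. For each $k$, run 2sWL on the random samples of arm $k$ with $\lambda_1(t)$ to get $\beta_k^{random}(t)$. Run it on all samples of arm $k$ with $\lambda_2(t)$ to get $\beta_k^{whole}(t)$.

To state the theorem, define
$$G=\sigma x_{\max},\quad H=\sigma_2x_{\max}^2,\quad a_0=\frac{2304s}{\kappa p^*},\quad r_0=\frac h{4GR_{\max}},\quad C_\beta=\frac{2304^2\sigma^4x_{\max}^2}{200(\kappa p^*)^2},$$
$$\theta_0=\min\Big\{\frac{p^*}{16},\frac1{a_0H},\frac{10r_0}{a_0G}\Big\},\quad\lambda_*=\max\Big\{\frac{\beta_{\min}}{a+a_0},\frac{4r_0}{a_0}\Big\},\quad s'=\min\Big\{s,\frac{4\log(2es)}{p^*}\Big\}.$$

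**Theorem 1.** *Assume A.1–A.5. Let $a\ge a_0$ and $t_0=2C_0K$, and choose*
$$C_4\ge\frac{128G}{p^*},\qquad0<C_5\le\frac{\lambda_*}{\sqrt{1+\log d}},\qquad C_0\ge5\max\Big\{\frac{1+\log d}{\theta_0^2},\Big(\frac{64G}{p^*C_5}\Big)^2\Big\}.$$
*Put $t_1=t_0^{3/2}$ and $T_0=\max\{4t_1,\ (C_4a/\beta_{\min})^4(1+\log d)^2\}$. Then, for every $T\ge1$,*
$$R^C(T)\le R_{\max}(T_0+3)+\big(4R_{\max}KC_0+2CR_{\max}^3Kx_{\max}^2C_\beta s^2s'\big)\log(T+1). \tag{2}$$

WWY's Theorem 1 asserts, for $a\ge a_0$ and suitable constants independent of $T$, the bound
$$R_{\max}(T_0+K)+\big(6R_{\max}KC_0+41R_{\max}K+2e^{4\sigma_2x_{\max}b}CR_{\max}^3Kx_{\max}^2C_\beta s^3\big)\log(T+1).$$
Since $s'\le s$, this follows from (2). The second entry of our $T_0$ is smaller than an entry in their list of thresholds. The first is smaller than $(t_0+1)^2/e^2-1$, a threshold that their proof requires although their list omits it. Remark EC.1 gives a tuning that reduces this entry to $12t_0$.

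For orders of magnitude, we follow WWY in fixing all model constants other than $K,s,d$ and omitting the additive term that is free of $T$. The largest permitted $C_5$ and the smallest permitted $C_0$ give $C_0=O(s^2\log d)$ for every $a\ge a_0$. The coefficient of $\log(T+1)$ is then $O(Ks^2\log d)$. In particular,
$$R^C(T)=O\big(Ks^2(s+\log d)\log T\big).$$
WWY's choice $C_5=\beta_{\min}/((a+a_0)\sqrt{1+\log d})$ is also permitted, and it gives the same order when $a=O(s)$.

## 5. Key Steps of Regret Analysis for the G-MCP-Bandit Algorithm

We state a bound for a general adaptive sample, specialize it to the two estimators, and sum the regret. Complete proofs are in the Electronic Companion below.

### 5.1. General Non-iid Sample Estimator

Fix a time $t$ and an arm, and drop the arm's index. Let $I_\tau\in\{0,1\}$ indicate whether round $\tau\le t$ belongs to the sample. Let $m>0$ be deterministic, and suppose that:

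- **(S1)** $I_\tau$ is determined by $\mathcal F_{\tau-1}$, $x_\tau$, and $D_\tau$, and $\sum_\tau\mathbb P(I_\tau=1\,|\,\mathcal F_{\tau-1})\le m$.
- **(S2)** $J_\tau=A_\tau\mathbf 1\{x_\tau\in U\}$, where $A_\tau\in\{0,1\}$ is determined by $\tau$ and $D_\tau$, and $m/4\le\sum_\tau\mathbb EA_\tau\le m$.

The indicators $J_\tau$ select the independent observations that supply curvature. Define the score, and its scaled size on the support, by
$$Z=\sum_{\tau\le t}I_\tau f'(R_\tau\,|\,x_\tau^\top\beta)\,x_\tau,\qquad W=\frac{a_0\|Z_S\|_\infty}{20m}, \tag{3}$$
with $W=0$ if $S$ is empty.

**Proposition 1.** *Let $\hat\beta$ be the 2sWL estimator from this sample, with $a\ge a_0$. Suppose that*
$$\theta:=\sqrt{3\ell_t/m}\le\min\{\theta_0,\ p^*\lambda/(64G)\}. \tag{4}$$
*Fix $r>0$. Outside an event of probability at most $10(t+1)^{-3}$, the following hold whenever $J_\tau\le I_\tau$ for all $\tau\le t$:*

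*(a) $\|\hat\beta-\beta\|_1<a_0\lambda/4$ and $W<r_0$.*

*(b) If $(a+a_0/4)\lambda\le\beta_{\min}$ and $W<r$, then $\|\hat\beta-\beta\|_1<r$.*

Part (a) is the usual Lasso rate. Part (b) replaces it with $W$, whose size involves neither $\log d$ nor $\log t$.

### 5.2. Estimator from Random Samples up to Time $t$

From now on, the hypotheses of Theorem 1 are in force. Call time $t$ *accurate* if $\|\beta_k^{random}(t)-\beta_k\|_1\le r_0$ for all $k$.

**Proposition 2.** *(a) If $t+1\ge t_1$, then time $t$ is accurate with probability at least $1-10K(t+1)^{-3}$.*

*(b) If time $t$ is accurate, then $\Pi_{t+1}$ contains every best arm for $x_{t+1}$ and no arm of $\mathcal K_s$. If also $x_{t+1}\in U_k$ with $k\in\mathcal K_o$, then $\Pi_{t+1}=\{k\}$.*

### 5.3. Estimator from Whole Samples up to Time $t$

Let $\mathcal E_t$ be the event that all times from $\lfloor t/2\rfloor$ to $t$ are accurate. Put $u_k=\beta_k^{whole}(t)-\beta_k$. Define $Z_k$ and $W_k$ by (3), with $I_\tau=\mathbf 1\{\pi_\tau=k\}$ and $m=t$.

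**Proposition 3.** *Let $t\ge T_0/2$. Then $\mathbb P(\mathcal E_t^c)\le80K/t^2$. Moreover,*
$$\mathbb P\big(\mathcal E_t,\ W_k<r\le\|u_k\|_1\big)\le\frac{10}{t^3}\qquad(k\in\mathcal K_o,\ r>0), \tag{5}$$
$$\sum_{k\in\mathcal K_o}\mathbb EW_k^2\le\frac{a_0^2G^2s'}{400t}. \tag{6}$$

### 5.4. Cumulative Regret up to Time $T$

For $t\ge T_0/2$, regret in round $t+1$ has three sources: random sampling, failure of $\mathcal E_t$, and a wrong comparison between two arms of $\mathcal K_o$. For the third, we apply (5) with $r$ proportional to the gap between the two arms at the new user. This is legitimate because that user is independent of the past. The margin condition and (6) then give a contribution of order $1/t$, and summation yields Theorem 1.

## 6. Conclusion

The logarithmic regret of G-MCP-Bandit follows from one property of MCP: after the first Lasso step, the significant coefficients are unpenalized while the others keep most of their penalty. Agreement with the oracle estimator is a separate statistical statement, which we neither use nor reprove. The argument also removes the third-derivative assumption and the factor $e^{4\sigma_2x_{\max}b}$.

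## Electronic Companion

The proofs use three standard facts, Lemmas EC.1–EC.3, which are collected in the appendix.

### Proof of Proposition 1

Let $n=\sum_\tau I_\tau$ and $\delta=(t+1)^{-3}$. Note that $de^{-\theta^2m}\le\delta$.

*Step 1: Sample size and score.* Apply Lemma EC.2 to three sequences: $I_\tau-\mathbb E[I_\tau|\mathcal F_{\tau-1}]$, $\ J_\tau-\mathbb EJ_\tau$, and the summands of $Z/G$. The last are martingale differences by Lemma EC.1 and (S1). In each case, (S1) or (S2) bounds the sum of conditional variances by $m$. Hence, outside an event of probability at most $6\delta$,
$$n<m+2\theta m,\qquad\sum_\tau J_\tau>p^*m/4-2\theta m,\qquad\|Z\|_\infty<2\theta mG.$$
When $J_\tau\le I_\tau$ for all $\tau$, these bounds and (4) give
$$p^*m/8\le n\le2m,\qquad\|Z\|_\infty\le n\lambda/4,\qquad W<r_0. \tag{EC.1}$$

*Step 2: Curvature at one radius.* For $\rho>0$, define
$$V_\rho=\{v:\ \beta+v\in\mathcal B,\ \|v\|_1=\rho,\ \|v_{S^c}\|_1\le3\|v_S\|_1\},$$
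$$\phi_\tau(y)=y\,\big[f'(R_\tau\,|\,x_\tau^\top\beta+y)-f'(R_\tau\,|\,x_\tau^\top\beta)\big]\ge0.$$
We claim that, outside an event of probability at most $2\delta$,
$$Q(v):=\sum_\tau J_\tau\phi_\tau(x_\tau^\top v)\ge\frac{20m\rho^2}{a_0}\qquad\text{for all }v\in V_\rho. \tag{EC.2}$$

Assume $V_\rho$ is nonempty. We have $\phi_\tau(y)=y^2\int_0^1f''(R_\tau\,|\,x_\tau^\top\beta+\alpha y)\,d\alpha$, and $\|v_S\|_1\ge\rho/4$ on $V_\rho$. Thus A.4 and (S2) give
$$\mathbb EQ(v)\ge\frac{p^*m}4\cdot\frac\kappa s\cdot\frac{\rho^2}{16}=\frac{36m\rho^2}{a_0}.$$

Let $\Gamma=\sup_{v\in V_\rho}|Q(v)-\mathbb EQ(v)|$. The function $\phi_\tau$ vanishes at $0$ and is $2\sigma_2x_{\max}\rho$-Lipschitz on $|y|\le x_{\max}\rho$. Apply Lemma EC.3 with $z_\tau=J_\tau x_\tau$, then Hölder's inequality and Lemma EC.2:
$$\mathbb E\exp\Big(\frac{\theta\Gamma}{8H\rho^2}\Big)\le\mathbb E\exp\Big(\theta\Big\|\sum_\tau\varepsilon_\tau J_\tau x_\tau/x_{\max}\Big\|_\infty\Big)\le2de^{\theta^2m}.$$
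By Markov's inequality, $\Gamma<16H\theta m\rho^2\le16m\rho^2/a_0$ except with probability at most $2\delta$. This proves (EC.2).

We use (EC.2) at $\rho=a_0\lambda/4$ and at $\rho=r$. The total failure probability is at most $10\delta$, and the rest of the proof is deterministic.

*Step 3: One inequality for the weighted Lasso.* Let $\beta+u$ minimize (1), with weights satisfying $w_j\le\bar w\le\lambda$ on $S$ and $w_j\ge3\lambda/4$ off $S$. Write $\mathcal L(\xi)=\sum_\tau I_\tau f(R_\tau\,|\,x_\tau^\top\xi)$, so that $\nabla\mathcal L(\beta)=Z$. First-order optimality in the direction of the feasible point $\beta$ gives
$$\nabla\mathcal L(\beta+u)^\top u\le n\sum_jw_j\big(|\beta_j|-|\beta_j+u_j|\big)\le n\bar w\|u_S\|_1-\tfrac34n\lambda\|u_{S^c}\|_1.$$

Suppose $\|u\|_1\ge\rho$ for one of our two radii, and put $v=\rho u/\|u\|_1$. By convexity, $\beta+v\in\mathcal B$ and $\nabla\mathcal L(\beta+v)^\top v\le\nabla\mathcal L(\beta+u)^\top v$. Rescale the last display, subtract $Z^\top v$, and use $J_\tau\le I_\tau$ and (EC.1):
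$$0\le Q(v)\le\big(\nabla\mathcal L(\beta+v)-Z\big)^\top v\le\big(n\bar w+\|Z_S\|_\infty\big)\|v_S\|_1-\tfrac12n\lambda\|v_{S^c}\|_1. \tag{EC.3}$$
Since $n\bar w+\|Z_S\|_\infty\le\frac54n\lambda$, this forces $\|v_{S^c}\|_1\le\frac52\|v_S\|_1$, so $v\in V_\rho$. Comparing (EC.2) with (EC.3) yields
$$\|u\|_1\ge\rho\quad\Longrightarrow\quad\rho\le\frac{a_0\big(n\bar w+\|Z_S\|_\infty\big)}{20m}. \tag{EC.4}$$

*Step 4: The two steps of 2sWL.* By (EC.1), the fraction in (EC.4) is at most $a_0\lambda/8$. Taking $\rho=a_0\lambda/4$ shows that every estimator covered by Step 3 has $\ell_1$ error below $a_0\lambda/4$.

This applies to $\tilde\beta$. The second-step weights off $S$ are therefore at least $\lambda-a_0\lambda/(4a)\ge3\lambda/4$. So it also applies to $\hat\beta$, which together with (EC.1) proves (a).

Under the condition in (b), $|\tilde\beta_j|\ge\beta_{\min}-a_0\lambda/4\ge a\lambda$ on $S$. We may thus take $\bar w=0$ in the second step. With $\rho=r$, (EC.4) says that $\|\hat\beta-\beta\|_1\ge r$ implies $r\le W$. This proves (b). ∎

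### Proof of Proposition 2

(a) Fix $k$. Take $I_\tau=A_\tau=\mathbf 1\{D_\tau=k\}$ and $m=m_t:=\sum_{\tau\le t}\mathbb P(D_\tau=k)$. Then (S1) and (S2) hold, and $J_\tau\le I_\tau$ always. For $t+1\ge t_1$, comparison with an integral gives
$$m_t\ge2C_0\log\frac{t+1}{t_0}\ge\tfrac23C_0\log(t+1).$$
Hence $3\ell_t/m_t\le5\lambda_1(t)^2/(C_0C_5^2)$. Also $\lambda_1(t)\le C_5\sqrt{1+\log d}$. The choices of $C_0$ and $C_5$ now give
$$\sqrt{3\ell_t/m_t}\le\min\{\theta_0,\ p^*\lambda_1(t)/(64G)\},\qquad\lambda_1(t)\le\lambda_*. \tag{EC.5}$$

Apply Proposition 1 with $r=r_0$. If $\lambda_*=4r_0/a_0$, part (a) bounds the error by $r_0$. If $\lambda_*=\beta_{\min}/(a+a_0)$, part (b) does, because $W<r_0$. A union bound over the arms finishes the proof.

(b) By Lemma EC.1, each estimated mean is within $GR_{\max}r_0=h/4$ of the true mean. The estimate of a best arm is then within $h/2$ of the largest estimate, so that arm is kept. An arm whose true mean is more than $h$ below the best has an estimate more than $h/2$ below that of the best arm, so it is removed. Now apply A.3. ∎

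### Proof of Proposition 3

We have $t\ge2t_1\ge4t_0$ and $t_0\ge1000K$. The event $\mathcal E_t$ involves at most $t$ times $\tau$, each with $\tau+1\ge t/2\ge t_1$. Proposition 2(a) therefore gives $\mathbb P(\mathcal E_t^c)\le10Kt(2/t)^3=80K/t^2$.

For (5), fix $k\in\mathcal K_o$ and take
$$I_\tau=\mathbf 1\{\pi_\tau=k\},\qquad A_\tau=\mathbf 1\{\tau>t/2,\ D_\tau=0\},\qquad m=t.$$
Condition (S1) is immediate. Condition (S2) holds because $\mathbb P(D_\tau=0)\ge1/2$ for $\tau>t/2$. On $\mathcal E_t$, Proposition 2(b) gives $J_\tau\le I_\tau$ for all $\tau\le t$.

Next we check (4). Since $t\ge m_t$, (EC.5) gives $\theta\le\theta_0$. Also $\theta\le2\lambda_2(t)/C_4\le p^*\lambda_2(t)/(64G)$.

Finally, $\log(t+1)\le\frac14\sqrt{t+1}$ for $t\ge1000$, so
$$\lambda_2(t)^4\le\frac{C_4^4(1+\log d)^2}{16(t+1)}\le\frac{\beta_{\min}^4}{8a^4}.$$
Thus $(a+a_0/4)\lambda_2(t)\le\frac54a\lambda_2(t)\le\beta_{\min}$, and Proposition 1(b) gives (5).

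For (6), let $n_k$ count the plays of arm $k$ up to time $t$. Orthogonality of martingale increments gives $\mathbb EZ_{k,j}^2\le G^2\mathbb En_k$. Since $\sum_kn_k=t$,
$$\sum_{k\in\mathcal K_o}\mathbb E\|Z_{k,S_k}\|_\infty^2\le sG^2t.$$
This is (6) with $s$ in place of $s'$, which is all that WWY's bound requires.

For the other entry of $s'$, let $X=\|Z_{k,S_k}\|_\infty^2/(4G^2t)$. Lemma EC.2 gives $\mathbb P(X\ge y)\le2se^{-y}$ for $0<y\le t$, and $X\le t/4$ always. Integrating $\min\{1,2se^{-y}\}$ gives $\mathbb EX\le\log(2es)$. The sets $U_k$, $k\in\mathcal K_o$, are disjoint, so $|\mathcal K_o|\le1/p^*$. Summing over $k$ completes the proof of (6). ∎

### Proof of Theorem 1

Each round costs at most $2R_{\max}$. The rounds $t+1$ with $0\le t<T_0/2$ therefore cost at most $R_{\max}(T_0+2)$ in total.

Fix $t\ge T_0/2$. Put $M=GR_{\max}$ and $\Delta_{ij}=|\mu_i(x_{t+1})-\mu_j(x_{t+1})|$. Suppose that $\mathcal E_t$ holds and $D_{t+1}=0$. By Proposition 2(b), a best arm $i$ and the played arm $j$ both lie in $\Pi_{t+1}\subseteq\mathcal K_o$. The whole-sample estimate for $j$ is at least that for $i$, so Lemma EC.1 gives
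$$\Delta_{ij}\le2M\max\{\|u_i\|_1,\|u_j\|_1\}.$$
The regret on this event is consequently at most
$$\sum_{i\ne j\in\mathcal K_o}\mathbf 1_{\mathcal E_t}\,\Delta_{ij}\,\mathbf 1\{0<\Delta_{ij}\le2M\|u_i\|_1\},$$
where the sum runs over ordered pairs.

The vector $x_{t+1}$ is independent of $(\mathcal E_t,u_i,W_i)$. First condition on $x_{t+1}$ and apply (5) with $r=\Delta_{ij}/(2M)$. Then condition on $W_i$ and apply A.2. The expectation of each summand is at most
$$\frac{20R_{\max}}{t^3}+\mathbb E\big[\Delta_{ij}\mathbf 1\{0<\Delta_{ij}\le2MW_i\}\big]\le\frac{20R_{\max}}{t^3}+4CR_{\max}M^2\,\mathbb EW_i^2.$$

Sum over the pairs using (6), and add the costs of $\{D_{t+1}\ne0\}$ and $\mathcal E_t^c$. The expected regret in round $t+1$ is at most
$$\frac{2R_{\max}t_0}t+\frac{CR_{\max}^3KG^4a_0^2s'}{100\,t}+R_{\max}\Big(\frac{160K}{t^2}+\frac{20K^2}{t^3}\Big).$$
Since $T_0/2\ge1000K$, the last term sums to at most $R_{\max}$. Finally, use $\sum_{2\le t<T}1/t\le\log(T+1)$, $\ t_0=2C_0K$, and $G^4a_0^2/100=2x_{\max}^2C_\beta s^2$ to obtain (2). ∎

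**Remark EC.1** (A shorter initial period). The proofs use $C_0$, $C_5$, and $t_1$ only through (EC.5) for $t+1\ge t_1$ and the bounds $t_1\ge2t_0\ge2000K$. These also hold for
$$t_1=3t_0,\qquad C_5=\lambda_*\sqrt{\frac{\log t_1}{\log(dt_1)}},\qquad C_0\ge2\max\Big\{\frac1{\theta_0^2},\Big(\frac{64G}{p^*\lambda_*}\Big)^2\Big\}\log(dt_1),$$
which can be met with $C_0=O(s^2\log(dK))$. Indeed, for $t+1\ge t_1$ we have $\lambda_1(t)\le\lambda_*$ and $m_t\ge2C_0\log(t+1)/\log t_1$, so
$$\frac{3\ell_t}{m_t}\le\frac{3\log(dt_1)}{2C_0}\Big(\frac{\lambda_1(t)}{\lambda_*}\Big)^2.$$
The second entry of $T_0$ serves only to ensure $\frac54a\lambda_2(t)\le\beta_{\min}$. When $a=O(s)$ and $C_4=128G/p^*$, this holds after $O(s^2\log d)$ rounds. With this tuning, $R^C(T)=O(Ks^2\log(dK)\log T)$ uniformly over $T\ge2$, with no additive term omitted.

## Appendix: Supplemental Lemmas and Proofs

**Lemma EC.1.** *If $R$ has density $g(\cdot\,|\,y)$, then $\mathbb Ef'(R\,|\,y)=0$. Moreover, for $\|x\|_\infty\le x_{\max}$,*
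$$|\mu(x^\top\xi)-\mu(x^\top\xi')|\le GR_{\max}\|\xi-\xi'\|_1.$$

*Proof.* Since $|f'|\le\sigma$, all the densities have the same support. For $|y-y_0|\le1$ we also have $|\partial_yg(\cdot\,|\,y)|\le\sigma e^\sigma g(\cdot\,|\,y_0)$, so we may differentiate under the integral. Differentiating $\int g=1$ gives the first claim. Differentiating the mean gives $|\mu'(y)|=|\mathbb E[Rf'(R\,|\,y)]|\le\sigma R_{\max}$, which gives the second. ∎

**Lemma EC.2.** *Let $Y_1,\dots,Y_t\in[-1,1]^q$ be martingale differences. Suppose that, in each coordinate, the conditional variances sum to at most $m$ almost surely. Then, for $0<\theta\le1$,*
$$\mathbb E\,e^{\theta\|\sum_\tau Y_\tau\|_\infty}\le2qe^{\theta^2m},\qquad\mathbb P\Big(\Big\|\sum_\tau Y_\tau\Big\|_\infty\ge2\theta m\Big)\le2qe^{-\theta^2m}.$$

*Proof.* Let $\nu_{\tau j}$ be the conditional variance of $Y_{\tau j}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\big(\sum_{i\le\tau}(\pm\theta Y_{ij}-\theta^2\nu_{ij})\big)$ is a supermartingale. Hence $\mathbb E\exp(\pm\theta\sum_\tau Y_{\tau j})\le e^{\theta^2m}$. Sum over the signs and coordinates, then apply Markov's inequality. ∎

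**Lemma EC.3** (Symmetrization and contraction). *Let $V\subset\mathbb R^d$ be bounded and nonempty. Let $(z_\tau,\phi_\tau)$, $\tau\le t$, be independent pairs, each consisting of a bounded random vector and a random function. Suppose that $\phi_\tau(0)=0$ and that $\phi_\tau$ is $L$-Lipschitz on an interval containing $0$ and $\{z_\tau^\top v:v\in V\}$. Let $\varepsilon_\tau$ be independent uniform signs, independent of the pairs. For every convex increasing $\Psi:\mathbb R_+\to\mathbb R_+$,*
$$\mathbb E\Psi\Big(\sup_{v\in V}\Big|\sum_\tau\big[\phi_\tau(z_\tau^\top v)-\mathbb E\phi_\tau(z_\tau^\top v)\big]\Big|\Big)\le\mathbb E\Psi\Big(2\sup_{v\in V}\Big|\sum_\tau\varepsilon_\tau\phi_\tau(z_\tau^\top v)\Big|\Big)\le\mathbb E\Psi\Big(4L\sup_{v\in V}\Big|\sum_\tau\varepsilon_\tau z_\tau^\top v\Big|\Big).$$

*Proof.* The first inequality is Lemma 2.3.6 of van der Vaart and Wellner (1996). The second is Theorem 4.12 of Ledoux and Talagrand (1991), applied conditionally on the pairs after extending each $\phi_\tau$ by constants outside its interval. ∎
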